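# A Hoffman Bound for Linear Systems and Sharp Error Estimates for Polyhedrally Constrained Linear-Quadratic Problems without Forced Contact

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Numerical methods for constrained optimal control usually satisfy the constraints only approximately. For quadratic programs, Hoffman's theorem turns such a violation into an error estimate without any constraint qualification. We prove a continuous-time counterpart. For every proper rational transfer matrix and every finite horizon, an input whose output is at least $-\varepsilon$ can, after causal averaging over a time $\tau$, be corrected by $O(\varepsilon\tau^{-r})$ so that the output becomes nonnegative. The integer $r$ is at most the state dimension. For convex linear-quadratic (LQ) problems with positive definite control weight and arbitrary constant polyhedral state-control constraints, we deduce that a violation $\varepsilon$ lowers the optimal cost by $O(\varepsilon^{1/(r+1)})$. Here we assume that some feasible trajectory keeps away, at positive times, from all constraints on which it does not initially remain. This holds for every feasible initial state on short horizons and for every admissible equilibrium on all horizons, even if Slater's condition fails. The same exponent governs the optimal values of a relaxed zero-order-hold discretization. It is best possible for each $r$, and a single second-order cone constraint can destroy every Hölder estimate.**

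## I. INTRODUCTION

Polyhedral constraints have a special status in optimization. By Hoffman's theorem [11], the distance from a point to a nonempty polyhedron is at most a constant times the violation of its inequalities, however degenerate these are. Other convex constraints admit such a bound locally under Slater's condition [14]. Without it, linear matrix inequalities still admit Hölder bounds [17]. The trajectories of a linear system with polyhedral constraints form an infinite-dimensional set, and Hoffman's theorem does not apply to it.

Han, Camlibel, Pang and Heemels [9] brought the theory of quadratic programs to bear on continuous-time LQ problems. They proved convergence of a relaxed zero-order-hold scheme without Slater's condition. In its place they used a smooth feasible trajectory and a dual condition on the matrices, which excludes pure state constraints that the control can influence. They left open what happens when the dual condition fails.

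Quantitative results for state constraints have relied on other qualifications. The discretization estimates in [3], [7] concern first-order constraints with an independence property. Estimates of the distance to a feasible trajectory use inward pointing conditions of first order [2], [8] or higher order [4]. Exact penalization for linear systems is obtained in [6] from Slater's condition. For equality constraints alone, system inversion [16] gives estimates with a loss of derivatives. We know of no published error bound that allows any number of linearly dependent inequalities of different orders, which may be active at the initial state and may conceal equalities.

This paper provides such a bound. For homogeneous inequalities and a system at rest it holds unconditionally. For LQ problems it holds until the trajectories are forced onto a new constraint. The proof treats the transfer matrix as the constraint matrix of a linear program over the ordered field of rational functions. That field was used for linear programming by Jeroslow [12], and for local solutions of complementarity systems by Heemels, Schumacher and Weiland [10], whose approach underlies Lemma 4.1 below. We also use the Goldman–Tucker partition, which Peña [13] applied to finite-dimensional Hoffman constants, and Auerbach's maximal-determinant argument. The new step is to convert these algebraic objects into a causal correction of time signals with the exact power of $\tau$.

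## II. THE LQ CONTROL PROBLEM

*Problem 2.1:* Given $T>0$ and $\xi\in\mathbb R^n$, find $u\in L^2(0,T;\mathbb R^m)$ to

$$
\begin{aligned}
\text{minimize}\quad &V(x,u)\triangleq\tfrac12x(T)^TSx(T)+\int_0^T l(x,u)\,dt\\
\text{subject to}\quad &\dot x=Ax+Bu,\quad x(0)=\xi,\\
&y\triangleq Cx+Du+f\ge0\quad\text{a.e. on }[0,T].
\end{aligned}\tag{1}
$$

Here $l(x,u)\triangleq\frac12x^TPx+x^TQu+\frac12u^TRu$, and all data are constant.

A *pair* is a solution $w=(x,u)$ of the differential equation with $x(0)=\xi$ and $u\in L^2$. Its *slack* is $y$, and it is *feasible* if $y\ge0$ a.e.

### A. Model assumptions

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the norm of $L^p(0,T)$, $\mathbf 1$ for a vector of ones, and $z^\pm\triangleq\max(0,\pm z)$. Signals are extended by zero to $t<0$ in delays and convolutions. The letter $c$ denotes a positive constant that may change from line to line and may depend on all problem data, including $\xi$ and $T$.

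**(A)** The matrices $S$ and $\begin{bmatrix}P&Q\\Q^T&R\end{bmatrix}$ are symmetric positive semidefinite, and $R$ is positive definite.

**(N)** (No forced contact.) For some feasible pair, each slack component $y_i$ either vanishes a.e. on an initial interval $[0,t_i]$ with $t_i>0$, or has positive essential infimum on $[t,T]$ for every $t\in(0,T)$.

Condition (N) involves only one feasible pair. The optimal pair may touch any constraint, any number of times. There is no rank condition on $C$ or $D$, and $D=0$ is allowed. The condition holds in each of the following cases.

1. Slater's condition holds, that is, some pair has $y\ge\delta\mathbf 1$ with $\delta>0$.
2. The state $\xi$ is an admissible equilibrium: $A\xi+Bu_0=0$ and $C\xi+Du_0+f\ge0$ for some $u_0$. The horizon is arbitrary.
3. Problem (1) is feasible for some horizon, and $T$ is sufficiently small.

The first two cases are immediate, and the third is proved in Lemma 4.1. Condition (N) is of a different kind from the dual condition of [9] and does not include it as a special case.

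Under (A) we have $l(x,u)\ge c|u+R^{-1}Q^Tx|^2$. By Gronwall's inequality, every solution of $\dot x=Ax+Bu$ therefore satisfies

$$
\|x\|_\infty^2+\|u\|_2^2\le c\,\big(V(x,u)+|x(0)|^2\big).\tag{2}
$$

Hence (1), if feasible, has a unique optimal pair $w^*=(x^*,u^*)$. We denote its cost by $V^*$.

### B. The error bound

The degree of a rational function is the degree of its numerator minus that of its denominator, with $\deg0=-\infty$. The degree of a matrix is the largest degree of its entries. Proper means of degree at most zero.

*Definition 2.1:* The *order* of a proper rational matrix is the least integer $r\ge0$ such that each submatrix formed by linearly independent rows has a right inverse of degree at most $r$. Independence is over the rational functions. A matrix without nonzero rows has order zero.

For a single nonzero row, the order is the relative degree. A matrix with a realization of state dimension $n$ has order at most $n$. Indeed, independent rows contain a nonsingular square submatrix $C'(sI-A)^{-1}B'+D'$. Its inverse is a block of the inverse of $\begin{bmatrix}sI-A&-B'\\C'&D'\end{bmatrix}$, which has degree at most $n$ by Cramer's rule.

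Put

$$
G(s)\triangleq C(sI-A)^{-1}B+D,\qquad g(s)\triangleq C(sI-A)^{-1}\xi+f/s,\qquad H\triangleq[\,G\ \ sg\,].
$$

The slack of a pair is the response of $H$ to the input $(u,1)$. Since $sg=C(sI-A)^{-1}A\xi+C\xi+f$, the matrix $H$ has a realization of dimension $n$.

Let $\mathcal A$ be the set of indices $i$ for which the slack $y_i$ in (N) has essential infimum zero on $[0,T]$. Let $r$ be the order of the submatrix $H_{\mathcal A}$ formed by these rows. Then $r\le n$, and $r=0$ if a Slater pair is used in (N).

*Theorem 2.1:* Let (A) and (N) hold, let $1\le p\le\infty$, and put

$$
\alpha\triangleq\frac1{r+1+1/p}.
$$

There is a constant $c$ such that, for every pair $w=(x,u)$ with $\varepsilon\triangleq\|y^-\|_p\le1$, a feasible pair $w'=(x',u')$ exists for which the following hold.

(I) **[Distance]** $\|x'-x\|_\infty\le c\,(1+\|u\|_\infty)\,\varepsilon^\alpha$, if $u$ is bounded.

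(II) **[Cost]** $V^*\le V(w')\le V(w)+c\,(1+V(w))\,\varepsilon^\alpha$.

(III) **[Solution error]** $\|x-x^*\|_\infty^2+\|u-u^*\|_2^2\le c\,\big[(V(w)-V^*)^++(1+V(w))\,\varepsilon^\alpha\big]$.

In addition:

(IV) **[Regularity]** $\int_\tau^T|u^*(t)-u^*(t-\tau)|^2dt\le c\tau$ for $0<\tau<T$.

The theorem does not depend on how $w$ was computed. For instance, let $w$ minimize the soft-constrained cost $V+\gamma\|y^-\|_2^2$ with $\gamma$ large. Then $V(w)+\gamma\varepsilon^2\le V^*$, so (II) with $p=2$ gives $\gamma\varepsilon^2\le c\varepsilon^\alpha$. Part (III) now gives $\|u-u^*\|_2\le c\gamma^{-1/(4r+4)}$.

Sections III and IV prove the theorem. Section V applies it to the scheme of [9], and Section VI examines its sharpness.

## III. LINEAR INEQUALITIES FOR TRANSFER MATRICES

### A. Polyhedra over the rational functions: A review

Order the field $\mathbb F=\mathbb R(s)$ by declaring $a>0$ when $a(s)>0$ for all large real $s$. Then $0\le a\le b$ implies $\deg a\le\deg b$. We use the following facts [15, Chs. 7, 8]. They follow from Fourier–Motzkin elimination and hold over every ordered field.

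- A feasible linear program that is bounded below attains its minimum, and strong duality holds.
- A nonempty polyhedron with recession cone $\{0\}$ is the convex hull of its vertices.
- Every nonempty polyhedron contains an affine subspace defined by imposing some linearly independent constraints as equations and dropping the rest.
- (Motzkin.) Suppose a finite system of affine conditions $a_i=0$, $b_j\ge0$, $d_k>0$ has no solution. Then $\sum\nu_ia_i+\sum\omega_jb_j+\sum\kappa_kd_k+\kappa_0\equiv0$ for some coefficients with $\omega_j,\kappa_k,\kappa_0\ge0$, where $\kappa_0$ and the $\kappa_k$ are not all zero.

A proper $a\in\mathbb F$ acts on $L^1(0,T)$ as the input-output map of a system at rest, and it is bounded on $L^\infty(0,T)$. Every $a\in\mathbb F$ acts on smooth signals that vanish near $t=0$, with $s$ acting as $d/dt$. These actions respect sums and products.

Fix a smooth function $\psi\ge0$ with integral one and support in $[1/2,1]$. Put $\psi_\tau(t)=\tau^{-1}\psi(t/\tau)$ and $\phi_\tau=\psi_\tau*\psi_\tau$, so that $\phi_\tau$ is supported in $[\tau,2\tau]$. If $e\ge0$ and $\deg a\le e$, then writing $a=(s^{-e}a)s^e$ gives

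$$
\|a(\psi_\tau*v)\|_\infty\le c\,\tau^{-e}\|v\|_\infty .\tag{3}
$$

The next lemma links the order of $\mathbb F$ to the pointwise order of signals.

*Lemma 3.1:* Let $a>0$ have degree $-e\le0$, and put $\Theta=s/(s-\sigma)$. For all large real $\sigma$, the operator $\Theta a$ preserves nonnegativity on $[0,T]$, and its step response is at least $ct^e$ there.

*Proof.* Write the impulse response of $a$ as $a_\infty\delta_0+k$, with $k$ analytic. The impulse response of $\Theta a$ is $a_\infty\delta_0$ plus

$$
k(t)+\sigma e^{\sigma t}\Big(a_\infty+\int_0^te^{-\sigma t'}k(t')\,dt'\Big).\tag{4}
$$

If $a_\infty>0$, then for large $\sigma$ this is at least $\sigma a_\infty-2\|k\|_\infty>0$.

If $a_\infty=0$, then $k>0$ on some interval $(0,2t_1]$, where (4) is therefore positive. For $t\ge2t_1$ the integral is at least $ce^{-\sigma t_1}-\|k\|_\infty e^{-2\sigma t_1}/\sigma$. So (4) is positive there too when $\sigma$ is large.

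The step response is thus nondecreasing. It is asymptotic to a positive multiple of $t^e$ as $t\downarrow0$, which gives the lower bound. ∎

### B. The Hoffman bound

*Theorem 3.1:* Let $M$ be any proper rational matrix, let $r$ be its order, and let $T>0$ and $1\le p\le\infty$. There is a constant $c$ such that, for every input $u\in L^1(0,T)$ with $(Mu)^-\in L^p$ and every $\tau\in(0,1]$, some input $u'$ satisfies

$$
Mu'\ge0\ \text{ on }[0,T],\qquad\|u'-\phi_\tau*u\|_\infty\le c\,\tau^{-r-1/p}\,\|(Mu)^-\|_p .
$$

The averaging cannot be omitted. For $M=(1/s,-1/s)^T$ only the zero input is feasible, yet a rapidly oscillating input of size one has a small output.

*Proof.* Put $u_1=\psi_\tau*u$ and $y=Mu_1$. Hölder's inequality gives $y\ge-\eta\mathbf 1$, where $\eta=c\tau^{-1/p}\|(Mu)^-\|_p$. We shall correct $\psi_\tau*u_1=\phi_\tau*u$ by $O(\eta\tau^{-r})$. Let $m$ denote the number of columns of $M$.

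*Step 1: the concealed equalities.* Let $Z$ be the set of rows that vanish on the cone $\{v\in\mathbb F^m:Mv\ge0\}$, and let $Y$ be the set of remaining rows. Summing suitable elements of the cone gives $\bar v$ with $M_Z\bar v=0$ and $M_Y\bar v>0$.

If $M_Zv\ge0$, then $v$ plus a large $\mathbb F$-multiple of $\bar v$ lies in the cone, so $M_Zv=0$. Hence, with $W=M_Z\mathbb F^m$, the polyhedron

$$
\Pi=\{z\in W:z\ge-\mathbf 1\}
$$

has recession cone $\{0\}$. It contains a positive multiple of every element of $W$, so its vertices span $W$.

Let $d=\dim W$. Choose vertices $z^1,\dots,z^d$ whose determinant, in a fixed basis of $W$, has the largest absolute value. (If $d=0$, the sums over $a$ below are empty.) By Cramer's rule, the coordinates of every vertex in the basis $(z^a)$ lie in $[-1,1]$. The same then holds for every point of $\Pi$.

Apply linear programming duality to the minimum and the maximum of the $a$-th coordinate over $\Pi$. This gives vectors $\beta_a,\beta_a'\ge0$ with $\mathbf 1^T\beta_a\le1$ and $\mathbf 1^T\beta_a'\le1$ such that the $a$-th coordinate of any $z\in W$ equals both $\beta_a^Tz$ and $-(\beta_a')^Tz$. In particular $\beta_a$ and $\beta_a'$ are proper, and

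$$
M_Z=\sum_az^a\beta_a^TM_Z,\qquad(\beta_a+\beta_a')^TM_Z=0.\tag{5}
$$

*Step 2: the coordinates are small as signals.* Define $\zeta_a=\beta_a^Ty_Z$. By (5), also $\zeta_a=-(\beta_a')^Ty_Z$. Choose $\sigma$ so that Lemma 3.1 applies to all nonzero entries of the $\beta_a$ and $\beta_a'$. Since $y_Z\ge-\eta\mathbf 1$, we get both $\Theta\zeta_a\ge-c\eta$ and $-\Theta\zeta_a\ge-c\eta$. The operator $\Theta^{-1}=1-\sigma/s$ is proper, so

$$
\|\zeta_a\|_\infty\le c\eta .\tag{6}
$$

*Step 3: correction directions.* We claim that there are vectors $v_0,v_a^+,v_a^-\in\mathbb F^m$ of degree at most $r$ with

$$
M_Zv_0=0,\quad M_Yv_0\ge\mathbf 1,\qquad M_Zv_a^\pm=\pm z^a,\quad M_Yv_a^\pm\ge0 .\tag{7}
$$

Each system is solvable: solve its equations and add a large multiple of $\bar v$.

Since $z^a$ is a vertex, there are $d$ independent rows $J\subseteq Z$ with $z^a_J=-\mathbf 1$. They span the row space of $M_Z$, so $M_Zv=\pm z^a$ is equivalent to $M_Jv=\mp\mathbf 1$. Thus each system in (7) can be written with rows of $M$ and right-hand sides in $\{0,\pm1\}$.

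Its solution set therefore contains a set $\{v:M_{J'}v=b\}$, where the rows $J'$ are independent and $b$ is constant. By Definition 2.1, this set contains a vector of degree at most $r$. The claim follows.

Put $v=v_0+\sum_a(v_a^++v_a^-)$. Then $M_Zv=0$. For $j\in Y$ we have $M_jv\ge1$ and $M_jv\ge M_jv_a^+\ge0$. Since $M$ is proper, the integers $e_j=\deg M_jv$ satisfy

$$
0\le e_j\le r,\qquad\deg M_jv_a^+\le e_j .\tag{8}
$$

Increase $\sigma$ so that Lemma 3.1 applies to each $s^{-r}M_jv$, and let $\chi$ be the step response of the proper vector $\Theta s^{-r}v$. Then $\chi$ is bounded, and

$$
M_Z\chi=0,\qquad(M_j\chi)(t)\ge c\,t^{r-e_j}\quad(j\in Y).\tag{9}
$$

*Step 4: the corrected input.* For a real $\kappa>0$, define

$$
u'=\psi_\tau*u_1-\sum_av_a^+(\psi_\tau*\zeta_a)+\kappa\,\eta\,\tau^{-r}\chi .
$$

By (5), (7) and (9), $M_Zu'=0$.

Let $j\in Y$. The contribution of the first two terms to $M_ju'$ vanishes for $t\le\tau/2$. By (3), (6) and (8), it is at least $-c\eta\tau^{-e_j}$ afterwards. By (9), the contribution of the last term is nonnegative, and for $t\ge\tau/2$ it is at least

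$$
c\kappa\eta\tau^{-r}(\tau/2)^{r-e_j}\ge c\,2^{-r}\kappa\,\eta\,\tau^{-e_j}.
$$

So $Mu'\ge0$ for a sufficiently large $\kappa$ that is independent of $u$ and $\tau$. Finally, (3) and (6) give $\|u'-\phi_\tau*u\|_\infty\le c\eta\tau^{-r}$. ∎

## IV. RESTORING FEASIBILITY

If Theorem 3.1 is applied to $H$, it also changes the last input, which must stay equal to one. We compensate for this with a suitable reference pair.

### A. Reference pairs

*Lemma 4.1:* Let $w$ be a feasible pair, and let $Z$ be the set of indices for which $y_i$ vanishes a.e. on an initial interval. There is an analytic pair $w^0$ whose slack satisfies $y^0_Z\equiv0$ and, for $i\notin Z$,

$$
y_i^0(t)=a_it^{k_i}+O(t^{k_i+1})\quad\text{as }t\downarrow0,\qquad a_i>0,\ k_i\ge0.
$$

In particular, (N) holds on all sufficiently short horizons.

*Proof.* Choose $b\in(0,T]$ with $y_Z=0$ a.e. on $[0,b]$. Continue $u$ by zero beyond $T$. The Laplace transforms satisfy $\hat y=G\hat u+g$. As $s\to+\infty$ we have

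$$
\hat u(s)\to0,\qquad|\hat y_Z(s)|\le ce^{-sb},\qquad\hat y_i(s)\ge ce^{-sb/2}\quad(i\notin Z).\tag{10}
$$

The last bound holds because $y_i\ge0$ on $[0,T]$ and $\int_0^{b/2}y_i\,dt>0$.

For a real $\eta>0$, consider over $\mathbb F$ the system

$$
(Gv+g)_Z=0,\qquad(Gv+g)_i>0\quad(i\notin Z),\qquad-\eta\mathbf 1\le v\le\eta\mathbf 1 .\tag{11}
$$

Suppose it has no solution. Evaluate Motzkin's identity at a large real $s$ and at $v=\hat u(s)$. Its coefficients are rational functions. By (10), the terms from the equations are $O(s^Ne^{-sb})$ for some $N$. The other terms are nonnegative, and one of them is at least $cs^{-N}e^{-sb/2}$ if $N$ is large enough. The sum cannot vanish. So (11) is solvable for every $\eta$.

Let $v^1$ minimize $\max_j|v_j|$ over $\mathbb F$ subject to $(Gv+g)_Z=0$ and $Gv+g\ge0$. The minimum is at most every real $\eta>0$, so $v^1$ is strictly proper. Let $v^2$ solve (11) with $\eta=1$.

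Then $v=(1-1/s)v^1+v^2/s$ is strictly proper and satisfies the first two conditions of (11). Take $u^0$ to be its inverse Laplace transform. The expansion of $y^0$ at zero follows from that of $Gv+g$ at infinity. ∎

The next lemma produces the differential inequality familiar from control barrier functions [1].

*Lemma 4.2:* Under (N), there are constants $\sigma,\delta>0$ and a smooth feasible pair $\bar w$ such that, on $[0,T]$,

$$
\dot{\bar y}\ge-\sigma\bar y,\qquad\bar y_i\ge\delta\quad(i\notin\mathcal A).\tag{12}
$$

*Proof.* Let $w$ be the pair in (N). Replacing $f_i$ by $f_i-\delta$ for $i\notin\mathcal A$, with $\delta$ small, preserves (N). It therefore suffices to find a smooth feasible pair satisfying the first inequality.

Take $Z$ and $w^0$ from Lemma 4.1. Choose $t_0\in(0,T)$ and $\sigma_0>0$ so that $y_i^0>0$ and $\dot y_i^0\ge-\sigma_0y_i^0$ on $(0,t_0]$ for $i\notin Z$. By (N), the corresponding $y_i$ are at least some $\delta_1>0$ a.e. on $[t_0/2,T]$. Fix $\theta\in(0,1)$ with $\theta\|y^0\|_\infty<(1-\theta)\delta_1$.

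Let $k$ be the convolution of $\phi_\tau$ with the kernel $\tau^{-1}e^{-t/\tau}$, $t\ge0$. It is smooth and nonnegative, has integral one, and vanishes on $[0,\tau]$. It also satisfies $\dot k=(\phi_\tau-k)/\tau\ge-k/\tau$. Define the smooth pair $\bar w=w^0+(1-\theta)\,k*(w-w^0)$. Its slack is

$$
\bar y=y^0-(1-\theta)\,k*y^0+(1-\theta)\,k*y .
$$

For $i\in Z$, the function $\bar y_i=(1-\theta)k*y_i$ is nonnegative and satisfies $\dot{\bar y}_i\ge-\bar y_i/\tau$.

Let $i\notin Z$. On $(0,t_0]$ we have $k*y_i^0\le y_i^0\int_0^\infty k(t)e^{\sigma_0t}dt$, and the integral tends to one as $\tau\downarrow0$. So $\bar y_i>0$ there for small $\tau$. On $[t_0,T]$ we have, uniformly as $\tau\downarrow0$,

$$
\bar y_i\ge\theta y_i^0+(1-\theta)\delta_1-o(1)>0 .
$$

Fix such a $\tau<t_0$. On $[0,\tau]$ we have $\bar y_i=y_i^0$, and on $[\tau,T]$ the function $\bar y_i$ is smooth and positive. Hence $\dot{\bar y}_i\ge-\sigma\bar y_i$ for a large $\sigma$. ∎

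### B. Proof of Theorem 2.1

If $\varepsilon=0$, take $w'=w$. Otherwise put $\tau=\varepsilon^\alpha$, so that $\varepsilon\tau^{-r-1/p}=\tau$. If $2\tau>T$, the choice $w'=\bar w$ satisfies (I) and (II). Assume therefore that $2\tau\le T$.

*Construction of $w'$.* Apply Theorem 3.1 to $H_{\mathcal A}$ and the input $(u,1)$. This gives a signal $e$ and a scalar signal $\vartheta$ with

$$
\|e\|_\infty+\|\vartheta\|_\infty\le c\tau,\qquad\phi_\tau*y_{\mathcal A}+H_{\mathcal A}(e,\vartheta)\ge0 .\tag{13}
$$

For $z$ smooth on $[0,T]$, put $\vartheta\star z=\frac d{dt}(\vartheta*z)=z(0)\vartheta+\vartheta*\dot z$. This operation commutes with $H$, and $\vartheta\star1=\vartheta$. Hence $H(\vartheta\star\bar u,\vartheta)=\vartheta\star\bar y$. The input $e'=e-\vartheta\star\bar u$ therefore satisfies

$$
\|e'\|_\infty\le c\tau,\qquad Ge'=H(e,\vartheta)-\vartheta\star\bar y .\tag{14}
$$

By (12), the function $e^{\sigma t}\bar y_i(t)$ is nondecreasing and $|\dot{\bar y}_i|\le\dot{\bar y}_i+2\sigma\bar y_i$. Consequently

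$$
|(\vartheta\star\bar y_i)(t)|\le c\tau\Big(\bar y_i(0)+\int_0^t|\dot{\bar y}_i|\Big)\le c\tau\,\bar y_i(t),\qquad\phi_\tau*\bar y\le e^{2\sigma\tau}\bar y .\tag{15}
$$

From (13)–(15) we get $\phi_\tau*y+Ge'\ge-c\tau\bar y$ in the rows $\mathcal A$. The same inequality holds in the other rows, because there $\bar y_i\ge\delta$, $|G_ie'|\le c\tau$, and $\phi_\tau*y_i\ge-c\varepsilon\tau^{-1/p}\ge-c\tau$.

Since $G(u-\bar u)=y-\bar y$, there is a constant $c_1$ with

$$
G\big[\phi_\tau*(u-\bar u)+e'\big]\ge-(1+c_1\tau)\,\bar y .
$$

Thus the control

$$
u'=\bar u+a\big[\phi_\tau*(u-\bar u)+e'\big],\qquad a=(1+c_1\tau)^{-1},\tag{16}
$$

defines a feasible pair $w'$.

*Part (I).* We have $x'=\bar x+a\,\phi_\tau*(x-\bar x)+O(\tau)$ uniformly. The function $x-\bar x$ vanishes at zero and has Lipschitz constant at most $c(1+\|u\|_\infty)$. Since $1-a\le c\tau$, the estimate follows.

*Part (II).* For $t\in[0,T]$, let $V_{T-t}(w)$ be the cost of $w$ with horizon $T-t$. Because $R$ is positive definite,

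$$
V(w)-V_{T-t}(w)=\int_{T-t}^T\big[l(x,u)+x^TS(Ax+Bu)\big]\ge-ct\,\|x\|_\infty^2 .
$$

Consider the pair $w_t=\bar w+(w-\bar w)(\cdot-t)$. It equals $\bar w$ on $[0,t)$. On $[t,T]$ it differs from $w(\cdot-t)$ by $O(t)$ uniformly. With (2), this gives

$$
V(w_t)\le V(w)+ct\,(1+V(w)).\tag{17}
$$

By (16), the pair $w'$ differs by $O(\tau)$, uniformly, from the convex combination $(1-a)\bar w+a\int\phi_\tau(t)w_t\,dt$. Since $V$ is a nonnegative quadratic form, (17) yields (II).

*Part (III).* The midpoint $\tilde w=(w+w^*)/2$ has violation at most $\varepsilon$ and cost at most $(V(w)+V^*)/2$. Apply (II) to $\tilde w$ and use the parallelogram identity:

$$
V(w-w^*)=2V(w)+2V^*-4V(\tilde w)\le2\big(V(w)-V^*\big)+c\,(1+V(w))\,\varepsilon^\alpha .
$$

Now apply (2) to $w-w^*$.

*Part (IV).* For any $\tau\in(0,T)$, the pair $\bar w+e^{-\sigma\tau}(w^*-\bar w)(\cdot-\tau)$ is feasible by (12). By (17) and convexity, its cost is at most $V^*+c\tau$. Its control differs from $u^*(\cdot-\tau)$ by $O(\tau)$ in $L^2(\tau,T)$. Part (III) with $\varepsilon=0$ completes the proof. ∎

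## V. DISCRETE-TIME APPROXIMATIONS

Let $h=T/N$ and $t_k=kh$. Put $A(h)=e^{Ah}$ and $B(h)=\int_0^he^{At}B\,dt$. For $\rho\ge0$, define $U_\rho(x)=\{u:Cx+Du+f+\rho\mathbf 1\ge0\}$. The relaxed scheme of [9] is

$$
(\mathrm{QP}^h_\rho):\quad
\begin{aligned}
\text{minimize}\quad&\tfrac12x_N^TSx_N+h\sum_{k=1}^Nl(x_{k-1},u_k)\\
\text{subject to}\quad&x_0=\xi,\quad x_k=A(h)x_{k-1}+B(h)u_k,\quad u_k\in U_\rho(x_k).
\end{aligned}
$$

In [9], $\rho$ is the least value that makes this program feasible. Example 6.2 shows that this choice can fail without the dual condition, so we keep $\rho$ as a parameter.

Let $V^h_\rho$ be the optimal value. Let $\hat x^h$ be the piecewise linear interpolant of the optimal states, and let $\hat u^h=u_k$ on $(t_{k-1},t_k]$. The discrete Gronwall inequality gives the analogue of (2), uniformly in $h$. So the program has a unique solution whenever it is feasible.

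### A. Key bounds

*Proposition 5.1:* Let (A) hold and let (1) be feasible. There are constants $c_0\ge1$ and $c$ such that the following hold whenever $\rho\ge c_0h$.

(a) $(\mathrm{QP}^h_\rho)$ is feasible and $V^h_\rho\le V^*+ch$.

(b) There is a pair $w$ with

$$
\|y^-\|_\infty\le c\rho,\qquad V(w)\le V^h_\rho+ch,\qquad\|x-\hat x^h\|_\infty+\|u-\hat u^h\|_2\le ch .
$$

*Proof.* The set $X_\rho=\{x:U_\rho(x)\ne\emptyset\}$ is a polyhedron. Hoffman's theorem gives a constant $L$, independent of $\rho$, such that

$$
u\in U_\rho(x),\ x'\in X_\rho\quad\Longrightarrow\quad\operatorname{dist}\big(u,U_\rho(x')\big)\le L|x-x'| .\tag{18}
$$

(a) Let $(\tilde x_k,\tilde u_k)$ be the mean of $w^*$ over $[t_{k-1},t_k]$, and put $\delta_k=\int_{t_{k-1}}^{t_k}|\dot x^*|\,dt$. Then $\tilde u_k\in U_0(\tilde x_k)$ and $h\sum_k\delta_k^2\le ch^2$. Since $X_0$ is closed, $x^*(t)\in X_0$ for every $t$. By (18) there are $u_k\in U_0(x^*(t_k))$ with $|u_k-\tilde u_k|\le L\delta_k$.

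The states generated by these controls satisfy

$$
x_k-x^*(t_k)=\sum_{j\le k}\int_{t_{j-1}}^{t_j}e^{A(t_k-t)}B\,\big(u_j-u^*(t)\big)\,dt=O(h),
$$

because the kernel is Lipschitz and $\tilde u_j-u^*$ has mean zero on the $j$-th interval. So these controls are feasible when $\rho\ge c_0h$.

The step functions with values $(x_{k-1},u_k)$ and $(\tilde x_k,\tilde u_k)$ differ by $O(h)$ in $L^2$. Jensen's inequality now gives the cost bound.

(b) Let $(x_k,u_k)$ now be optimal. By (a), $\max_k|x_k|+\|\hat u^h\|_2\le c$. By convexity, $\hat x^h(t)\in X_\rho$ for all $t$.

On $(t_{k-1},t_k]$, let $u(t)$ be the projection of $u_k$ onto $U_\rho(\hat x^h(t))$. By (18) and the discrete dynamics,

$$
|u(t)-u_k|+\big|\tfrac d{dt}\hat x^h(t)-A\hat x^h(t)-Bu(t)\big|\le ch\,(1+|u_k|).
$$

Hence $\|u-\hat u^h\|_2\le ch$. By Gronwall's inequality, the state $x$ generated by $u$ satisfies $\|x-\hat x^h\|_\infty\le ch$. It follows that $y\ge-(\rho+ch)\mathbf 1$.

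Finally, $w$ is within $O(h)$ in $L^2$ of the step function with values $(x_{k-1},u_k)$, and $|x(T)-x_N|\le ch$. This gives the cost bound. ∎

### B. The main convergence theorem

*Theorem 5.1:* Let (A) hold, let (1) be feasible, and let $\rho\ge c_0h$.

(a) As $\rho\to0$, we have $V_\rho^h\to V^*$, $\hat x^h\to x^*$ uniformly, and $\hat u^h\to u^*$ in $L^2$.

(b) If (N) also holds, then for small $\rho$

$$
|V^h_\rho-V^*|+\|\hat x^h-x^*\|_\infty^2+\|\hat u^h-u^*\|_2^2\le c\,\rho^{1/(r+1)} .
$$

For $\rho=c_0h$ the right-hand side is $O(h^{1/(r+1)})$, and in particular $O(h^{1/(n+1)})$.

*Proof.* Let $w$ be the pair in Proposition 5.1(b), so that $V(w)\le V_\rho^h+ch\le V^*+ch$.

Part (a) follows by a compactness argument of classical type, cf. [5]. By (2), the controls of $w$ and of $(w+w^*)/2$ are bounded in $L^2$. Their weak limit points define feasible pairs. By weak lower semicontinuity, both costs have lower limit at least $V^*$. Hence $V(w)\to V^*$ and $V_\rho^h\to V^*$. The parallelogram identity gives $V(w-w^*)\to0$, and (2) gives the convergence of states and controls.

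Part (b) follows by applying Theorem 2.1(II) and (III) to $w$ with $p=\infty$. ∎

## VI. SHARPNESS OF THE RESULTS

In all examples $T=1$ and the cost satisfies (A).

*Example 6.1 (the exponent is best possible).* Fix $r\ge0$ and consider

$$
q^{(r)}=u_1-z,\quad\dot z=u_2,\quad\dot b=0,\qquad q\ge0,\quad-q\ge0,\quad u_1\ge0 .
$$

The states $q,\dots,q^{(r-1)}$ start at zero, $z(0)=1$ and $b(0)=3$. For $r=0$, $q$ stands for $u_1-z$. The cost is

$$
\tfrac12\big(z(1)+b(1)\big)^2+\tfrac12\int_0^1\big[(u_1-z)^2+u_2^2\big]dt .
$$

The equilibrium control $(1,0)$ verifies (N). The rows of $H_{\mathcal A}$ are $\pm s^{-r}[\,1\ \ {-1/s}\ \ {-1}\,]$, so the order is $r$.

Feasible pairs have $z=u_1\ge0$, and their cost is at least $5+2z(1)+z(1)^2$. Hence $V^*=5$, attained by $u_1^*=1-t$ and $u_2^*=-1$.

Keep $u_1=u_1^*$ and change $u_2$ to $-2$ on $[1-\tau,1]$, where $0<\tau\le1$. Then $q^{(r)}=(t-1+\tau)^+$, and

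$$
\|y^-\|_p\le\tau^{r+1+1/p},\qquad z(1)=-\tau,\qquad\|u-u^*\|_2^2=\tau,\qquad V(w)=5-\tfrac32\tau+\tfrac12\tau^2+\tfrac16\tau^3 .
$$

So for every $r$ and $p$, the exponent $\alpha$ cannot be increased in any of (I)–(III).

*Example 6.2 (too little relaxation gives a wrong limit).* Let $\dot q=u_1-z$ and $\dot z=u_2$, with $q(0)=0$ and $z(0)=1$. Impose $q=0$ and $u_1=z$, written as four inequalities, and minimize $\frac12\int_0^1(u_1^2+u_2^2)\,dt$.

The initial state is an admissible equilibrium, so (N) and the smooth feasibility assumption of [9] both hold. The order is one, and $V^*=\frac12\tanh1<0.39$.

The discrete states satisfy

$$
q_k-q_{k-1}=h(u_{1,k}-z_k)+\tfrac h2(z_k-z_{k-1}).
$$

Summing gives $|z_k-1|\le4\rho/h$. If $\rho\le h/100$, then $u_{1,k}\ge0.95$ and $V^h_\rho\ge0.45$. The least feasible $\rho$ is zero. Thus the minimal residual rule of [9] does not converge to $V^*$ here.

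*Proposition 6.1:* Let $r\ge1$. For all small $h$ and every $\rho\ge0$, at least one of Examples 6.1 and 6.2 satisfies $|V_\rho^h-V^*|\ge c\,h^{1/(r+1)}$.

*Proof.* If $\rho\le h/100$, use Example 6.2. Otherwise use Example 6.1, and let $\tau$ be the largest multiple of $h$ with $\tau^{r+1}\le h/200$. Take $u_2$ as in that example, and let $u_1$ be the mean of $1-t$ on each sampling interval.

The integral of $u_1-(1-t)$ from zero to any time is at most $h^2$ in modulus. Hence $|q|\le h^2+\tau^{r+1}\le\rho$ for small $h$, so these controls are feasible. Their discrete cost is $5-\frac32\tau+O(\tau^2)$. ∎

So no schedule $\rho(h)$ improves the rate for the optimal value in Theorem 5.1(b) on all problems of order at most $r$, where $r\ge1$.

*Example 6.3 (feasibility cannot replace (N)).* Let $\ddot z=u$, with $z(0)=\frac12$ and $\dot z(0)=-1$. Impose $u\le1$ and $z\ge0$, and minimize $\frac12\int_0^1u^2dt$. The only feasible control is $u\equiv1$, which brings $z$ to zero at $t=1$.

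The matrix $H(\infty)=\begin{bmatrix}-1&1\\0&1/2\end{bmatrix}$ is nonsingular, so every set of rows of $H$ has order zero. Yet setting $u=0$ on $[1-\tau,1]$ lowers the cost by $\tau/2$ with a violation of only $\tau^2/2$. Thus (II) fails for $p=\infty$ and $r=0$.

*Example 6.4 (polyhedrality is essential).* Let $\ddot z=u$ with $z(0)=\dot z(0)=0$, and require $(z,\dot z,u)$ to lie in the second-order cone

$$
z\ge0,\qquad u\ge0,\qquad\dot z^2\le zu .
$$

Minimize $\frac12(\dot z(1)-1)^2+\frac12\int_0^1u^2dt$, where the constant $1$ is supplied by an additional state. The initial state is an admissible equilibrium.

The only feasible trajectory is $z\equiv0$. Otherwise, since $z$ is nondecreasing, there is $t_0$ with $z(t_0)=0$ and $z>0$ on $(t_0,1]$. On that interval the constraint makes $\dot z/z$ nondecreasing, hence bounded above. Gronwall's inequality then gives $z\equiv0$, a contradiction. Thus $V^*=\frac12$.

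For $s\ge3$, take $u(t)=e^{s(t-1)}$. Then $(z,\dot z,u)$ stays within $e^{-s}$ of the point $e^{s(t-1)}(s^{-2},s^{-1},1)$ of the cone, and the cost is $\frac12-\frac3{4s}+O(s^{-2})$. A violation $\varepsilon$ can therefore lower the cost by at least $c/\log(1/\varepsilon)$. No Hölder estimate holds, in contrast with the finite-dimensional theory [17].

## VII. CONCLUDING REMARKS

Hoffman's bound extends to every proper rational transfer matrix, at the price of a factor $\tau^{-r}$ at time resolution $\tau$. For LQ problems satisfying (A) and (N), this gives Hölder error bounds with the best possible exponent for each order, including for pure state constraints of any order. Under (A) and feasibility alone, the scheme of [9] converges if its relaxation tends to zero and is at least a sufficiently large multiple of the step size. Under (N) its optimal values converge at the rate $h^{1/(r+1)}$ when the relaxation is such a multiple.

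We prove no rate when (N) fails, and Example 6.3 shows that the order alone does not determine one. For the discretization, sharpness is proved only for the optimal value. Our arguments are primal, so they do not settle the question in [9] about the regularity of the costate.

## REFERENCES

[1] A.D. AMES, X. XU, J.W. GRIZZLE, AND P. TABUADA. Control barrier function based quadratic programs for safety critical systems. *IEEE Transactions on Automatic Control* 62 (2017) 3861–3876.

[2] P. BETTIOL, A. BRESSAN, AND R. VINTER. On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples. *SIAM Journal on Control and Optimization* 48 (2010) 4664–4679.

[3] J.F. BONNANS AND A. FESTA. Error estimates for the Euler discretization of an optimal control problem with first-order state constraints. *SIAM Journal on Numerical Analysis* 55 (2017) 445–471.

[4] G. COLOMBO, N.T. KHALIL, AND F. RAMPAZZO. State constraints, higher order inward pointing conditions, and neighboring feasible trajectories. *SIAM Journal on Control and Optimization* 60 (2022).

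[5] J. CULLUM. Discrete approximations to continuous optimal control problems. *SIAM Journal on Control* 7 (1969) 32–49.

[6] M.V. DOLGOPOLIK. Exact penalty functions for optimal control problems II: Exact penalisation of terminal and pointwise state constraints. arXiv:1909.09886 (2019).

[7] A.L. DONTCHEV AND W.W. HAGER. The Euler approximation in state constrained optimal control. *Mathematics of Computation* 70 (2001) 173–203.

[8] H. FRANKOWSKA AND R.B. VINTER. Existence of neighboring feasible trajectories: Applications to dynamic programming for state-constrained optimal control problems. *Journal of Optimization Theory and Applications* 104 (2000) 21–40.

[9] L. HAN, M.K. CAMLIBEL, J.-S. PANG, AND W.P.M.H. HEEMELS. Convergence of discrete-time approximations of constrained linear-quadratic optimal control problems. *Proceedings of the 49th IEEE Conference on Decision and Control* (2010).

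[10] W.P.M.H. HEEMELS, J.M. SCHUMACHER, AND S. WEILAND. The rational complementarity problem. *Linear Algebra and its Applications* 294 (1999) 93–135.

[11] A.J. HOFFMAN. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49 (1952) 263–265.

[12] R.G. JEROSLOW. Asymptotic linear programming. *Operations Research* 21 (1973) 1128–1141.

[13] J.F. PEÑA. An easily computable upper bound on the Hoffman constant for homogeneous inequality systems. *Computational Optimization and Applications* 87 (2024).

[14] S.M. ROBINSON. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control* 13 (1975) 271–273.

[15] A. SCHRIJVER. *Theory of Linear and Integer Programming.* Wiley (Chichester 1986).

[16] L.M. SILVERMAN. Inversion of multivariable linear systems. *IEEE Transactions on Automatic Control* 14 (1969) 270–276.

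[17] J.F. STURM. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10 (2000) 1228–1248.
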